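# The Price of Irrelevant Features in Off-Policy Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation when the value function is a linear combination of $p$ out of $k$ given features. Regularized versions of Least-Squares Temporal Difference learning (LSTD) aim to make the other features nearly free, as they are in regression, where about $p\log k$ samples suffice. We show that no algorithm achieves this off-policy. When the LSTD matrix is well conditioned, $\Theta(\sqrt{kp\log(k/p)})$ samples are necessary and sufficient, and we determine the minimax error up to constants in all parameters. The lower bound holds even for independent Gaussian features and an LSTD matrix that is a P-matrix. At fixed conditioning, an algorithm running in nearly linear time attains the optimal rate. Finally, we show that no choice of regularizer makes LSTD attain it in general. On a family of problems where $\sqrt k\log^3k$ samples suffice, every method based on the pooled LSTD matrices needs more than $k$.

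## 1. Introduction

Linear value function approximation requires a choice of features, and it is attractive to supply a very large set and let the algorithm choose. Kolter and Ng (2009) proposed doing so by adding an $l_1$ penalty to the LSTD fixed point (Bradtke & Barto, 1996). They were motivated by supervised learning, where this penalty makes the sample size logarithmic in the number of irrelevant features (Ng, 2004). Their experiments used off-policy data and more features than samples.

Logarithmic bounds were later proved on-policy (Ghavamzadeh et al., 2011), and off-policy when the dynamics are also sparse (Hao et al., 2021). These results leave a basic question open. Suppose that an off-policy problem is well posed for LSTD and that its value function is sparse. How many irrelevant features can $m$ samples tolerate?

In this paper we show that the answer is about $m^2$, whereas in regression it is exponential in $m$. We find the exact minimax rate and give an efficient algorithm that attains it at fixed conditioning. We also show that regularized LSTD, whatever its penalty, tolerates only about $m$ features in the worst case. The information it needs is lost when the samples are summed into one set of matrices. Our algorithm keeps two sets, one from each half of the data.

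Section 2 fixes the setting and reviews regularized LSTD. Section 3 states the main theorem, presents the algorithm and proves the upper bounds. Section 4 constructs two domains that give the lower bounds. We discuss related work in Section 5 and conclude in Section 6.

## 2. Background and Preliminaries

Fix a policy $\pi$ in a Markov decision process with discount factor $\gamma\in(0,1)$, and let $V$ be its value function. Action values are covered by treating state-action pairs as states. We observe an even number $m$ of independent transitions $(s_i,r_i,s_i')$. The state $s_i$ is drawn from a distribution $\mu$, and $(r_i,s_i')$ is drawn jointly from the dynamics of $\pi$ at $s_i$. The data are *off-policy* in that $\mu$ need not be stationary for $\pi$.

Given features $\phi(s)\in\mathbb R^k$, write $\phi=\phi(s)$ and define

$$\psi=\phi(s)-\gamma\phi(s'),\qquad \Sigma=E[\phi\phi^T],\qquad A=E[\phi\psi^T],\qquad b=E[\phi r].$$

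If $V=\phi^Tw^\star$, then Bellman's equation says that the noise $\xi=r-\psi^Tw^\star$ satisfies $E[\xi\mid s]=0$. Hence $Aw^\star=b$.

A vector is *$q$-sparse* if it has at most $q$ nonzero entries. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For a random variable $X$, let $\|X\|_2=(EX^2)^{1/2}$ and $\|X\|_{\rm sg}=\inf\{a>0:Ee^{X^2/a^2}\le2\}$. Always $\|X\|_2\le\|X\|_{\rm sg}$, and a centered Gaussian has $\|X\|_{\rm sg}\le2\|X\|_2$.

Fix a constant $L\ge2$. We use three assumptions.

* **(A1) Regular features.** $\Sigma\preceq I$ and $E[\psi\psi^T]\preceq L^2I$. Every variable $X$ of the form $x^T\phi$ or $x^T\psi$ has $\|X\|_{\rm sg}\le L\|X\|_2$.
* **(A2) Sparse value function.** $V=\phi^Tw^\star$ with $w^\star$ $p$-sparse, and $\|\xi\|_{\rm sg}\le\sigma$.
* **(A3) Conditioning.** $\|Ax\|\ge\kappa\|x\|$ for all $2p$-sparse $x$, where $\kappa>0$.

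Assumption (A3) is weaker than a lower bound on the smallest singular value of $A$, which is the usual condition for off-policy LSTD (Perdomo et al., 2023). Without some such condition, $V$ need not be identifiable (Amortila et al., 2020).

The *minimax error* $\mathcal R$ is the infimum of all $\epsilon$ for which some estimator has $\|\hat V-V\|_\mu^2\le\epsilon$ with probability at least $3/4$ on every problem satisfying (A1)–(A3). The estimator may know all the parameters. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $L$, and $c,C$ denote positive absolute constants.

### 2.1. Review of Regularized LSTD

Let $\tilde\Phi$, $\tilde\Phi'$ and $\tilde R$ have rows $\phi(s_i)^T$, $\phi(s_i')^T$ and $r_i$. For a penalty $\nu$, Kolter and Ng seek a fixed point

$$w\in\arg\min_u\ \tfrac12\|\tilde\Phi u-(\tilde R+\gamma\tilde\Phi'w)\|^2+\nu(u).\tag{1}$$

Their algorithm LARS-TD finds one for the $l_1$ penalty whenever $\tilde\Phi^T(\tilde\Phi-\gamma\tilde\Phi')$ is a P-matrix, that is, has positive principal minors.

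Expanding the square shows that the solutions of (1) depend on the data only through the *LSTD statistics*

$$\tilde\Phi^T\tilde\Phi,\qquad\tilde\Phi^T\tilde\Phi',\qquad\tilde\Phi^T\tilde R.\tag{2}$$

The same holds for LC-TD (Johns et al., 2010), the penalized projected Bellman residual (Geist & Scherrer, 2011), Dantzig-LSTD (Geist et al., 2012) and OMP-TD (Painter-Wakefield & Parr, 2012).

## 3. Temporal Difference with Split Correlations

For $1\le q\le k$, define

$$t_q=q\log\frac{ek}q,\qquad\lambda_q=\frac{\sqrt{k\,t_q}}m,\qquad\rho(q)=\frac{t_q}m+\min\Big\{1,\ \lambda_q,\ \frac{\lambda_q^2}{\kappa^2}\Big\}.$$

Note that $\max\{q,\log(ek)\}\le t_q\le k$. Our main result is the following.

**Theorem 3.1.** *There is $K=K(L)$ such that, for every $\gamma\in(0,1)$, $\sigma>0$, $\kappa\le1/52$, $k\ge Cp$ and $m\ge Kt_p$,*

$$\mathcal R\asymp\frac{\sigma^2}{\kappa^2}\,\rho(p).$$

With $t=t_p$, the learning curve has four phases.

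| Sample size | Minimax error |
|---|---|
| $m\le\sqrt{kt}$ | $\sigma^2/\kappa^2$ |
| $\sqrt{kt}\le m\le\sqrt{kt}/\kappa^2$ | $\sigma^2\sqrt{kt}/(\kappa^2m)$ |
| $\sqrt{kt}/\kappa^2\le m\le k/\kappa^2$ | $\sigma^2kt/(\kappa^4m^2)$ |
| $m\ge k/\kappa^2$ | $\sigma^2t/(\kappa^2m)$ |

For fixed $\sigma$ and $\kappa$, a small constant error therefore costs $\Theta(\sqrt{kp\log(k/p)})$ samples. The rate $t/m$ of sparse regression appears only once there are more samples than features. We prove the upper bound in this section and the lower bound in Section 4.1.

### 3.1. The Split-TD algorithm

A wrong sparse vector $w$ is exposed by its correlation vector $b-Aw=A(w^\star-w)$. On-policy we have $x^TAx\ge(1-\gamma)x^T\Sigma x$, so part of this vector must lie on the few coordinates where $w$ and $w^\star$ differ. Off-policy it can be spread over all $k$ coordinates, with each one below the noise level.

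We therefore estimate its length without estimating its entries. The squared length of the empirical correlation vector has a bias of order $k/m$. The inner product of two independent copies is unbiased, and for $m\le k$ it fluctuates by only about $\sqrt k/m$.

Split the data into two halves. Write $\hat E_1$, $\hat E_2$ and $\hat E$ for averages over the first half, the second half and the whole sample. Define

$$F(w)=\hat E_1[\phi(r-\psi^Tw)]^T\,\hat E_2[\phi(r-\psi^Tw)]+\beta\,\hat E(r-\psi^Tw)^2.\tag{3}$$

The second term is the empirical Bellman residual. It is biased, but a small multiple of it absorbs the fluctuations of the first term. Although $F$ need not be convex, we will see that it is strongly convex along sparse directions.

Minimizing $F$ over $p$-sparse vectors attains the rate in Theorem 3.1. Figure 1 gives an efficient version.

> **Algorithm Split-TD**$(\{s_i,r_i,s_i'\},\phi,\gamma,q,\beta,\Lambda,T)$
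>
> **Initialization:** Set $w\leftarrow0$.
>
> **Repeat $T$ times:**
> 1. Set $z\leftarrow w-\nabla F(w)/(2\Lambda)$.
> 2. Let $w$ agree with $z$ on its $q$ entries of largest magnitude, and be zero elsewhere.
>
> **Return** $w$.

*Figure 1. Iterative hard thresholding applied to the loss (3).*

**Computational complexity.** The gradient of $F$ requires a constant number of products of the sample matrices with vectors. An iteration thus takes $O(mk)$ time, and no $k\times k$ matrix is formed. Theorem 3.4 shows that, for fixed $\kappa$, logarithmically many iterations suffice.

### 3.2. Correctness of Split-TD

Assume (A1). Fix $q$, and write $t=t_q$, $\lambda=\lambda_q$ and $\varepsilon=\sqrt{t/m}$, so that $\varepsilon^2\le\lambda$. Fix any $q$-sparse vector $w^\circ$, and in this subsection let $\xi=r-\psi^Tw^\circ$, with $\|\xi\|_{\rm sg}\le\sigma$. We do not yet assume that $w^\circ$ represents $V$.

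For a variable $f=\alpha\xi+\psi^Tx$, specified by the pair $(\alpha,x)$, put

$$N(f)=\big(\alpha^2\sigma^2+\|\psi^Tx\|_2^2\big)^{1/2},\qquad c(f)=E[\phi f],\qquad c_j(f)=\hat E_j[\phi f].$$

**Lemma 3.2.** *Let $m\ge t$. There is $K_0=K_0(L)\ge1$ such that the following holds with probability at least $1-1/k$. For all such $f,g$ whose vectors $x$ are supported on a common set of at most $2q$ indices,*

$$|c_1(f)^Tc_2(g)-c(f)^Tc(g)|\le K_0\big[\varepsilon\|c(f)\|N(g)+\varepsilon\|c(g)\|N(f)+\lambda N(f)N(g)\big],$$

$$|\hat E[fg]-E[fg]|\le K_0\,\varepsilon N(f)N(g).$$

**Proof.** We use a standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Chapters 2 and 4). Let $U\in\mathbb R^D$ and $U'\in\mathbb R^{D'}$ be possibly dependent vectors whose unit marginals have sub-Gaussian norm at most $L'$. With probability at least $1-2e^{-h}$, the average of $n$ independent copies of $UU'^T$ is within

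$$CL'^2\Big(\sqrt{\tfrac{D+D'+h}n}+\tfrac{D+D'+h}n\Big)\tag{4}$$

of its mean in operator norm. We take $h=6t$ throughout.

Fix a set $J$ of $\min\{2q,k\}$ indices. Let the vector $Y$ consist of $\xi/\sigma$ and an $L^2$-orthonormal basis of the span of $\{\psi_j:j\in J\}$. It has dimension at most $3t$, and its unit marginals have sub-Gaussian norm at most $L+1$. Each $f$ supported on $J$ equals $a_f^TY$ with $\|a_f\|=N(f)$.

Put $\Gamma=E[\phi Y^T]$ and $\Delta_j=\hat E_j[\phi Y^T]-\Gamma$. Let $\Pi$ and $\Pi_1$ be the orthogonal projections onto the ranges of $\Gamma$ and $\Delta_1$. Both have rank at most $3t$. From (4) we obtain four bounds.

1. $\|\hat E_j[YY^T]-E[YY^T]\|\lesssim\varepsilon$ for $j=1,2$. This is the second claim.
2. $\|\Pi\Delta_j\|\lesssim\varepsilon$ for $j=1,2$.
3. $\|\Pi_1\Delta_2\|\lesssim\varepsilon$, by conditioning on the first half.
4. $\|\Delta_1\|\lesssim\sqrt{k/m}$. For $k\le m$ this is immediate from (4). For $k>m$, (4) gives $\|\hat E_1[\phi\phi^T]\|\lesssim k/m$. We then use $\|\Gamma\|\lesssim1$ and $\|\hat E_1[\phi Y^T]\|^2\le\|\hat E_1[\phi\phi^T]\|\,\|\hat E_1[YY^T]\|$.

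Since $c(f)=\Gamma a_f$, the difference in the first claim equals

$$c(f)^T\Pi\Delta_2a_g+c(g)^T\Pi\Delta_1a_f+(\Delta_1a_f)^T\Pi_1\Delta_2a_g.$$

The claim follows because $\varepsilon\sqrt{k/m}=\lambda$. There are at most $e^{2t}$ sets $J$ and six events for each, so the failure probability is at most $12e^{-4t}\le1/k$. ∎

From now on, set $K=16K_0^2$.

**Theorem 3.3.** *Suppose that $m\ge Kt_q$, $\beta=K\lambda_q$, and $\|Ax\|\ge\kappa\|x\|$ for all $2q$-sparse $x$. On the event of Lemma 3.2, every $q$-sparse $w$ with $F(w)\le F(w^\circ)$ satisfies*

$$\kappa^2\|w-w^\circ\|^2\le\|A(w-w^\circ)\|^2\lesssim\|b-Aw^\circ\|^2+\sigma^2\rho(q).$$

**Proof.** For a $2q$-sparse $x$, let $g=\psi^Tx$, $a=\|Ax\|=\|c(g)\|$ and $y=\|g\|_2$. Since $\Sigma\preceq I$,

$$\kappa\|x\|\le a\le y\le L\|x\|.\tag{5}$$

The loss is quadratic: $F(w+x)=F(w)+\nabla F(w)^Tx+H(x)$, where $H(x)=c_1(g)^Tc_2(g)+\beta\hat Eg^2$. By Lemma 3.2 and our choice of $K$,

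$$|c_1(g)^Tc_2(g)-a^2|\le2K_0\varepsilon ay+K_0\lambda y^2\le\tfrac12a^2+\tfrac14\beta y^2,\qquad|\hat Eg^2-y^2|\le\tfrac14y^2.$$

Therefore

$$\tfrac12(a^2+\beta y^2)\le H(x)\le\tfrac32(a^2+\beta y^2).\tag{6}$$

Now take $x=w-w^\circ$, and let $a_0=\|b-Aw^\circ\|=\|c(\xi)\|$. The inequality $F(w)\le F(w^\circ)$ reads

$$H(x)\le c_1(\xi)^Tc_2(g)+c_1(g)^Tc_2(\xi)+2\beta\hat E[\xi g].$$

Lemma 3.2 and (6) give $a^2+\lambda y^2\lesssim a_0a+\varepsilon a_0y+\varepsilon\sigma a+\lambda\sigma y$. By Young's inequality and $\varepsilon^2\le\lambda$,

$$a^2+\lambda y^2\lesssim a_0^2+\varepsilon^2\sigma^2+\lambda\sigma y.\tag{7}$$

We use (7) in three ways.

* Absorbing the last term into $\lambda y^2$ gives $a^2+\lambda y^2\lesssim a_0^2+\lambda\sigma^2$.
* If $\lambda\ge1$, dividing that bound by $\lambda$ gives $a^2\le y^2\lesssim a_0^2+\sigma^2$.
* Substituting $y\le La/\kappa$ on the right of (7) gives $a^2\lesssim a_0^2+\varepsilon^2\sigma^2+\lambda^2\sigma^2/\kappa^2$.

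Together these yield $a^2\lesssim a_0^2+\sigma^2\rho(q)$. ∎

Now take $q=p$ and $w^\circ=w^\star$. By (5) and (6), $F$ has a minimizer $\hat w$ among $p$-sparse vectors. Since $\|\phi^T\hat w-V\|_\mu\le\|\hat w-w^\star\|$, this proves the upper bound in Theorem 3.1.

The next theorem removes the search over supports.

**Theorem 3.4.** *Assume (A1) and (A2). Let $q=\min\{k,\lceil64L^4p/\kappa^4\rceil\}$, and suppose that $m\ge Kt_q$ and $\|Ax\|\ge\kappa\|x\|$ for all $2q$-sparse $x$. Run Split-TD with $\beta=K\lambda_q$ and $\Lambda=2(1+\beta)L^2$. With probability at least $1-1/k$, its output satisfies*

$$\|w-w^\star\|^2\lesssim\frac{\sigma^2}{\kappa^2}\rho(q)+e^{-\kappa^2T/(8L^2)}\|w^\star\|^2.$$

Since $\rho(q)\le(q/p)\rho(p)$, the first term is the minimax rate for fixed $\kappa$.

**Proof.** We follow the thresholding argument of Liu and Barber (2020). Work on the event of Lemma 3.2 with $w^\circ=w^\star$, and put $\delta=\kappa^2/(8L^2)$. By (5) and (6), $2\delta\Lambda\|x\|^2\le H(x)\le\Lambda\|x\|^2$ for $2q$-sparse $x$.

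Let $w$ be an iterate, $z$ its gradient step and $w^+$ the next iterate. For every $u$,

$$F(u)=F(w)-\Lambda\|w-z\|^2+\Lambda\|u-z\|^2-\big(\Lambda\|u-w\|^2-H(u-w)\big).$$

Since $w^+$ is a closest $q$-sparse vector to $z$, we get $F(w^+)\le F(w)$. Comparing $u=w^+$ with $u=w^\star$ gives

$$\frac{F(w^+)-F(w^\star)}\Lambda\le(1-2\delta)\|w-w^\star\|^2-\|w^+-w^\star\|^2+2(w^\star-w^+)^T(z-w^+).$$

The inner product vanishes if $q=k$. Otherwise, let $h$ be the smallest magnitude among the retained entries of $z$. Suppose that $w^\star$ has $l\le p$ nonzero entries outside the retained set, with total Euclidean norm $a$. The inner product is then at most $ah\sqrt l$, while

$$\|w^+-w^\star\|^2\ge a^2+(q-p+l)h^2\ge2ah\sqrt{q-p+l}.$$

Since $l/(q-p+l)\le p/q\le\delta^2$, it follows that

$$\frac{F(w^+)-F(w^\star)}\Lambda\le(1-2\delta)\|w-w^\star\|^2-(1-\delta)\|w^+-w^\star\|^2.$$

If some iterate has loss at most $F(w^\star)$, then so does the last, and Theorem 3.3 applies. If none does, the squared distance to $w^\star$ is multiplied by at most $1-\delta$ at every step. ∎

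### 3.3. Bounded features

Common features, such as Fourier bases, are bounded but need not satisfy (A1) with a constant $L$. The square-root dependence on $k$ persists for them.

**Proposition 3.5.** *Suppose that $V=\phi^Tw^\star$ with $w^\star$ $p$-sparse, that $\Sigma\preceq I$, and that (A3) holds. Suppose also that all $|\phi_j|$, all $|\psi_j|$ and $|r-\psi^Tw^\star|$ are at most $B$, where $B\ge1$. Put*

$$\ell=\log(km),\qquad\eta_0=\sqrt{\ell/m}+\ell\sqrt k/m,\qquad\eta=CB^4\eta_0.$$

*If $4p\eta\le\kappa^2$, then with probability at least $1-1/k$ the $p$-sparse minimizer of (3) with $\beta=0$ satisfies $\|\hat w-w^\star\|\le6\sqrt p\,\eta/\kappa^2$.*

**Proof.** Let $\xi=r-\psi^Tw^\star$. We claim that $|c_1(f)^Tc_2(g)-c(f)^Tc(g)|\le\eta$ for all $f,g\in\{\xi,\psi_1,\dots,\psi_k\}$. Since $\kappa\le B$, the hypothesis implies $\eta_0\le1$. After dividing $\phi$, $f$ and $g$ by $B$, it suffices to prove the claim for $B=1$.

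Let $d_1=c_1(f)-c(f)$ and $d_2=c_2(g)-c(g)$. For a fixed $x$, the variables $fx^T\phi$ and $gx^T\phi$ have second moment at most $\|x\|^2$ and magnitude at most $\sqrt k\|x\|$. By Bernstein's inequality,

$$|x^Td_j|\le C\eta_0\|x\|\quad\text{except with probability }(km)^{-10}.\tag{8}$$

This bounds the two terms linear in $d_1,d_2$, because $\|c(f)\|,\|c(g)\|\le1$.

It remains to bound $d_1^Td_2$. Hoeffding's inequality gives $\|d_1\|\le C\sqrt{k\ell/m}$, with the same failure probability. Next apply (8) with $x$ a fresh copy of $\phi$, and use Markov's inequality. Except with probability $(km)^{-5}$ over the first half, the event $|\phi^Td_1|>C\eta_0\sqrt k$ has conditional probability at most $(km)^{-5}$.

Given such a first half, $d_1^Td_2$ is a centered average of copies of $g\phi^Td_1$. This variable has second moment at most $\|d_1\|^2$ and magnitude at most $2k$. Setting it to zero on the exceptional event changes its mean by at most $2k(km)^{-5}$, and changes the sample with probability at most $m(km)^{-5}$. Bernstein's inequality now gives

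$$|d_1^Td_2|\le C\big(\|d_1\|\sqrt{\ell/m}+\eta_0\ell\sqrt k/m+k(km)^{-5}\big)\le C\eta_0.$$

A union bound over the $(k+1)^2$ pairs proves the claim.

For $2p$-sparse $x$ we thus have $H(x)\ge(\kappa^2-2p\eta)\|x\|^2\ge\kappa^2\|x\|^2/2$. Since $c(\xi)=0$, we also have $|\nabla F(w^\star)^Tx|\le2\eta\sqrt{2p}\,\|x\|$. Taking $x=\hat w-w^\star$ finishes the proof. ∎

## 4. Two Hard Domains

### 4.1. Gaussian domain with irrelevant features

We now prove the lower bound in Theorem 3.1. The problems we use satisfy the familiar conditions for off-policy learning:

* The features are independent standard Gaussians under $\mu$.
* All singular values of $A$ lie in $[\kappa,46\kappa]$.
* $A+A^T$ is positive definite, so $A$ is a P-matrix.
* The span of the features is closed under the Bellman operator, and exact fitted value iteration converges.

**The domain.** Let $n=\lfloor k/17\rfloor$, $d=k-n$ and $\tau=26\kappa\le1/2$. Choose a noise level $\omega\in[\tau,1]$ and set $\theta=\tau/\omega$. Choose also a symmetric $n\times n$ matrix $Q$ with $0\prec Q\preceq I$.

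The unknowns are a vector $v\in\mathbb R^n$ with $\|v\|\le1$ and a matrix $G\in\mathbb R^{d\times n}$. We draw the entries of $G$ independently from $N(0,1/(4d))$. Call $G$ *good* if its singular values lie in $[1/4,3/4]$. By the standard bound on Gaussian singular values, this fails with probability at most $2e^{-d/32}$.

A state is $s=(x,z)\in\mathbb R^n\times\mathbb R^d$, with $\phi(s)=s$ and $\mu=N(0,I)$. Put

$$A_0=\begin{pmatrix}Q&-G^T\\G&I\end{pmatrix},\qquad J_v=\begin{pmatrix}I_n&v\end{pmatrix}.$$

The next state is $s'=(s-\psi)/\gamma$, where

$$\psi=\tau A_0^Ts+\omega(\zeta_x,\zeta_z),\qquad r=\frac\sigma3\big[\theta v^T(Qx+G^Tz)+\zeta_0\big].$$

The noise is independent of $s$ and consists of two independent blocks,

$$(\zeta_x,\zeta_0)\sim N\Big(0,\ I_{n+1}-\frac{\theta^2}4J_v^TJ_v\Big),\qquad\zeta_z\sim N(0,I_d).$$

The first covariance lies between $I/2$ and $I$. It is chosen to cancel, on average over $G$, the correlation between $r$ and $\psi$ that passes through $z$.

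**Checking the assumptions.** Let $G$ be good. We have $A=\tau A_0$ and $\|A_0\|\le7/4$, so (A1) holds. Also $A+A^T=2\tau\operatorname{diag}(Q,I)\succ0$.

If $A_0(x,z)=f=(f_1,f_2)$, then $(Q+G^TG)x=f_1+G^Tf_2$ and $z=f_2-Gx$. Hence $\|x\|\le20\|f\|$ and $\|z\|\le16\|f\|$. The smallest singular value of $A$ is therefore at least $\tau/26=\kappa$.

Let $\alpha\ne0$ be an eigenvalue of $I-A_0$ with eigenvector $(x,z)$. Then $x\ne0$, and we normalize $\|x\|=1$. Eliminating $z$ gives

$$\alpha^2-\big(x^*(I-Q)x\big)\alpha+\|Gx\|^2=0.$$

Nonreal roots have modulus at most $3/4$. Real roots are positive with sum at most one. So $I-A_0$ has spectral radius below one, and so does $I-A=(1-\tau)I+\tau(I-A_0)$. The Bellman operator maps $\phi^Tw$ to $\phi^T(b+(I-A)w)$, and its iterates converge.

Finally, let $w^\star=\frac{\sigma}{3\omega}(v,0)$. Then $r-\psi^Tw^\star=\frac\sigma3(\zeta_0-v^T\zeta_x)$. This variable is centered, independent of $s$, and has sub-Gaussian norm at most $\sigma$. Hence $V=\phi^Tw^\star$, and (A2) holds whenever $v$ is $p$-sparse.

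Let $P_v$ be the law of the $m$ transitions, averaged over all $G$.

**Lemma 4.1.** *If $\|v\|=\|v'\|\le1$ and $u=v-v'$, then*

$$\mathrm{KL}(P_v\,\|\,P_{v'})\le\min\Big\{\theta^2m\|Qu\|^2+\frac{\theta^4m^2}k\|u\|^2,\ \ 2\theta^2m\|u\|^2\Big\}.$$

**Proof.** For two Gaussians with means $a,a'$ and covariances $\Omega,\Omega'\succeq I/2$,

$$\mathrm{KL}\le\|a-a'\|^2+2\|\Omega-\Omega'\|_F^2.\tag{9}$$

Indeed, the means contribute at most $\|a-a'\|^2$. The symmetrized divergence of the centered laws is $\frac12\operatorname{tr}[\Omega^{-1}(\Omega-\Omega')\Omega'^{-1}(\Omega-\Omega')]$.

Stack the sampled states into $X\in\mathbb R^{m\times n}$ and $Z\in\mathbb R^{m\times d}$. Their law does not depend on $v$ or $G$. Given them, the remaining data are equivalent to

$$Y_1=\theta ZG+\mathcal N_x,\qquad Y_2=-\theta XG^T+\mathcal N_z,\qquad y=\theta XQv+\theta ZGv+\mathcal N_0,$$

where the $\mathcal N$'s are the stacked noises. Because $G$ is Gaussian, these are jointly Gaussian given $(X,Z)$, with covariance $\Omega_v\succeq I/2$. The only nonzero mean is $Ey=\theta XQv$.

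Let $W=ZZ^T/d-I_m$. The blocks of $\Omega_v$ that depend on $v$ are

$$\operatorname{Cov}(y,y)=I+\frac{\theta^2}4\|v\|^2W,\qquad\operatorname{Cov}\big(y,(Y_1)_{\cdot j}\big)=\frac{\theta^2}4v_jW,$$

$$\operatorname{Cov}\big(y_i,(Y_2)_{i'l}\big)=-\frac{\theta^2}{4d}Z_{il}(Xv)_{i'}.$$

The first block is the same for $v$ and $v'$. Since $E\|W\|_F^2=m(m+1)/d$,

$$E\|\Omega_v-\Omega_{v'}\|_F^2=\frac{\theta^4}8\cdot\frac{m(m+1)+m^2}d\,\|u\|^2\le\frac{\theta^4m^2}{2k}\|u\|^2.$$

Averaging (9) over $(X,Z)$ gives the first bound.

For the second bound, also reveal $G$, which can only increase the divergence. In (9), the means then contribute $\theta^2m(\|Qu\|^2+\|u\|^2/4)$ on average, and the noise covariances contribute $\theta^4m\|u\|^2/4$. ∎

**Proof of the lower bound in Theorem 3.1.** Take $Q=(\theta/\sqrt k)I$ and write $t=t_p$, $\lambda=\lambda_p$. Lemma 4.1 gives

$$\mathrm{KL}(P_v\,\|\,P_{v'})\le2\min\{\theta^4m^2/k,\ \theta^2m\}\,\|v-v'\|^2.$$

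Since $k/p$ is large, the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides $M\ge\max\{16,e^{ct}\}$ vectors in $\{0,1\}^n$ of weight $p$, with pairwise Hamming distances at least $p/2$. Scale them to have norm $a$, where

$$a^2=c'\min\Big\{1,\ \max\Big(\frac{\lambda^2}{\theta^4},\frac t{\theta^2m}\Big)\Big\}.$$

Their squared distances lie in $[a^2/2,2a^2]$. For a small absolute constant $c'$, all pairwise divergences are at most $\frac14\log M$. By Fano's inequality, no test identifies a uniformly random $v$ from this set with probability above $1/2$.

The corresponding value functions are at squared distance at least $\sigma^2a^2/(18\omega^2)$ from one another. Suppose that an estimator had squared error below a quarter of this, with probability $3/4$, for every $v$ and every good $G$. It would identify $v$ with probability at least $\frac34(1-2e^{-d/32})>\frac12$, a contradiction. Hence $\mathcal R\ge\sigma^2a^2/(72\omega^2)$.

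It remains to choose $\omega$. The choice $\omega=\tau$ gives $\mathcal R\ge c\sigma^2t/(\tau^2m)$. For the other term of $\rho(p)$ there are three cases.

* If $\lambda\ge1$, then $\omega=\tau$ gives $\mathcal R\ge c\sigma^2/\tau^2$.
* If $\tau^2\le\lambda\le1$, then $\omega=\tau/\sqrt\lambda$ gives $\mathcal R\ge c\sigma^2\lambda/\tau^2$.
* If $\lambda\le\tau^2$, then $\omega=1$ gives $\mathcal R\ge c\sigma^2\lambda^2/\tau^4$.

Since $\tau=26\kappa$, the theorem follows. ∎

**Choosing between two features.** The barrier remains when LSTD on the relevant feature alone is well conditioned. Take $\omega=\tau$, $v\in\{e_1,e_2\}$ and

$$Q=\tfrac14(e_1+e_2)(e_1+e_2)^T+k^{-1/2}I.$$

Then $A_{11},A_{22}\ge\tau/4$, so a learner told which feature is relevant needs a sample size independent of $k$. Yet Lemma 4.1 bounds the divergence by $4m^2/k$. Deciding between the two features therefore takes $\Omega(\sqrt k)$ samples.

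### 4.2. Walsh domain

Our second domain shows that the statistics (2) discard information that feature selection needs.

**Theorem 4.2.** *Let $k\ge C$ be a power of two, $m\le k$ and $\gamma\in(0,1)$. There is a family of finite-state problems, each with $V=\phi_1$ or $V=-\phi_1$, on which $\Sigma$ is a fixed multiple of the identity. They satisfy the structural assumptions of Proposition 3.5 with $p=1$, $\kappa=1/60$ and $B=\sqrt{8\log_2k}$, and the following statements hold.*

*(a) Every estimator, possibly randomized, that sees only the LSTD statistics has $\|\hat V-V\|_\mu\ge\|V\|_\mu$ with probability at least $2/5$ on some member of the family.*

*(b) If $m\le\sqrt k$, the same is true of every estimator.*

*(c) If $m\ge C\sqrt k\log^3k$, then on every member the $1$-sparse minimizer of (3) with $\beta=0$ has $\|\hat w-w^\star\|\le C\sqrt k\log^3k/m$ with probability at least $1-1/k$.*

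The minimizer in (c) can be computed in $O(mk)$ time. The construction groups states into $k$ cells, and the sign of $V$ is revealed by pairs of samples from the same cell. We add rare states with longer feature vectors. Once the samples are summed, these states cannot be told apart from such pairs, and we arrange that they cancel the evidence.

**Proof.** Let $\theta=m/(20k)\le1/20$. Write

$$\log\cosh x=\sum_{l\ge1}a_lx^{2l}\qquad(|x|<\pi/2).$$

The product formula for $\cosh$ gives $|a_l|\le1/2$.

Let $p_0$ be the uniform distribution on $\{\pm1\}^2$. For $w\in\{\pm1\}$, define the signed measure $g_w(y)=p_0(y)(y_1+wy_2)/2$. It has total mass zero and first moment $(1,w)/2$, and $|g_w|\le p_0$.

*The domain.* A problem is indexed by $w$ and by signs $\chi\in\{\pm1\}^k$. To generate a transition, draw a cell $j$ uniformly from $\{1,\dots,k\}$. Then draw a level $h$ and a mark $Y\in\mathbb Z^2$ from the following measures, where $*$ denotes convolution:

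$$\begin{aligned}h=1:&\quad\tfrac1{20}\,(p_0+\chi_jg_w),\\ h=2l,\ \ 1\le l\le\log_2k:&\quad\tfrac1{20}\,\theta^{2l-1}\big(|a_l|\,p_0^{*2l}-a_l\,g_w^{*2l}\big).\end{aligned}$$

These measures are nonnegative, and their masses do not depend on $j$, $\chi$ or $w$. Their total mass $p_+$ is at most $0.052$. With the remaining probability, set $h=0$ and $Y=0$.

The sampled state is $s=(j,h)$. Its features are $\phi(s)=\sqrt h\,U_j$, where $U_j\in\{\pm1\}^k$ is row $j$ of the Walsh–Hadamard matrix. Set $(\psi_1,r)=Y/\sqrt h$, read as zero when $h=0$, and set $\psi_i=\phi_i(s)$ for $i\ge2$.

The next state is labeled by its feature vector $(\phi(s)-\psi)/\gamma$. It pays $w$ times its first feature and moves to an absorbing state with zero features and zero reward.

*Checking the assumptions.* The mean of $Y$ given $s$ is $\chi_j(1,w)/2$ at level one. It is zero at all other levels, because $p_0$ has mean zero and $g_w$ has mass zero. Thus $E[r-w\psi_1\mid s]=0$, and $V=w\phi_1$. The bound $B$ follows from $|Y_1|,|Y_2|\le h\le2\log_2k$.

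We have $\Sigma=E[h]\,I$ with $1/20\le E[h]\le1/10$. For $i\ge2$, column $i$ of $A$ is $E[h]e_i$. The first column is $u/40$, where $u=k^{-1}\sum_j\chi_jU_j$ is a unit vector.

For uniformly random $\chi$, Hoeffding's inequality gives $\|u\|_\infty\le2\sqrt{\log k/k}$ except with probability $2/k$. The family consists of the problems whose $\chi$ satisfies this bound. Let $x$ be $2$-sparse, and let $\bar x$ be $x$ with its first entry set to zero. For large $k$ we have $|u^T\bar x|\le\|\bar x\|/2$, so

$$\|Ax\|^2\ge\tfrac12\big(x_1^2/40^2+\|\bar x\|^2/20^2\big)\ge\|x\|^2/60^2.$$

Part (c) now follows from Proposition 3.5.

*Part (a).* Let $T_j$ be the sum of $(h,Y)$ over the samples in cell $j$. The LSTD statistics are functions of $T_1,\dots,T_k$, since

$$\phi\phi^T=hU_jU_j^T,\qquad\phi\psi_1=Y_1U_j,\qquad\phi r=Y_2U_j.$$

Draw $\chi$ uniformly, and make two changes to the experiment.

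First, replace the binomial number of samples with $h\ne0$ by a Poisson variable with the same mean. This costs at most $p_+$ in total variation (Barbour & Hall, 1984). Second, add independent Poisson samples at the levels $2l$ with $l>\log_2k$, using the same formula. The probability that any appears is at most $k\sum_{l>\log_2k}\theta^{2l}\le0.003$.

The $T_j$ are now independent, and each is compound Poisson given $\chi_j$. Let $z$, with $|z|=1$, be the Fourier variable for the level, and let hats denote Fourier transforms in the mark. Given $\chi_j$, the characteristic function of $T_j$ is

$$\exp\Big\{\theta(z\hat p_0-1)+\sum_{l\ge1}|a_l|\theta^{2l}\big((z\hat p_0)^{2l}-1\big)\Big\}\cdot\exp\Big\{\chi_j\theta z\hat g_w-\sum_{l\ge1}a_l(\theta z\hat g_w)^{2l}\Big\}.$$

The first factor does not involve $w$. Since $|\theta z\hat g_w|\le1/20$, the average of the second factor over $\chi_j$ is

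$$\cosh(\theta z\hat g_w)\,\exp\{-\log\cosh(\theta z\hat g_w)\}=1.$$

So in the modified experiment, $(T_1,\dots,T_k)$ has exactly the same law for $w=1$ and $w=-1$.

In the original experiment the two laws are therefore within $0.11$ in total variation. Any test for $w$ errs with average probability at least $0.445$. Discarding the excluded $\chi$ costs at most $2/k$. Since an estimate with $\|\hat V-V\|_\mu<\|V\|_\mu$ determines $w$, part (a) follows.

*Part (b).* Consider the event that no sample has level above one and no two level-one samples share a cell. It depends only on the sampled states, whose law does not involve $w$ or $\chi$. For $m\le\sqrt k$, a union bound shows that it has probability at least $0.99$.

On this event, averaging over $\chi$ makes the level-one marks independent with law $p_0$, for either value of $w$. The two laws of the full data are thus within $0.01$ in total variation, and we conclude as in (a). ∎

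Part (a) covers (1) for every penalty, convex or not, and every method listed in Section 2.1, with parameters chosen by any rule based on (2). It does not cover tuning on held-out transitions, which uses more than one set of statistics.

## 5. Related Work

**Sparse temporal difference learning.** Ghavamzadeh et al. (2011) analyze the $l_1$ fixed point along a trajectory of the evaluated policy, and obtain bounds logarithmic in $k$. The closest off-policy result is that of Geist et al. (2012), who bound $\|b-Aw\|_\infty$ for Dantzig-LSTD at the rate $\sqrt{\log k/m}$. That quantity does not control the value function at these sample sizes. In the domain of Section 4.1, the vector $w=0$ typically already has a residual of order $\|w^\star\|\sqrt{\log k/k}$.

Hao et al. (2021) obtain logarithmic bounds off-policy when the transition model depends on few features. Zhao et al. (2026) obtain logarithmic bounds for sparse additive models. Theorem 3.1 shows that any such guarantee must use more than a sparse value function and a well-conditioned LSTD matrix.

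**Off-policy evaluation without sparsity.** Wang et al. (2021) and Amortila et al. (2020) show that realizability and feature coverage are not enough. Perdomo et al. (2023) identify invertibility of the LSTD matrix as the condition under which linear estimators succeed, and Amortila et al. (2026) refine the resulting bounds. Our Gaussian domain lies inside this tractable class.

**Many weak instruments.** LSTD is an instrumental variables estimator (Bradtke & Barto, 1996), and several of our ingredients come from that literature. With a fixed number of regressors and $k$ instruments, the scale $\sqrt k$ is known to govern consistent estimation and testing (Chao & Swanson, 2005; Mikusheva & Sun, 2022). It also governs the estimation of explained variance (Kong & Valiant, 2018).

Removing bias by sample splitting is due to Angrist and Krueger (1995). Hausman et al. (2012) combine a jackknife objective with a multiple of the squared residual, and discuss the failure of classical estimators under heteroskedasticity. That failure is the precursor of Theorem 4.2.

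In reinforcement learning, Feng et al. (2019) estimate a kernel Bellman loss from pairs of transitions, and Loth et al. (2007) apply $l_1$ regularization to the second term of (3). Figure 1 is iterative hard thresholding (Blumensath & Davies, 2009), with the enlarged sparsity level of Jain et al. (2014).

To our knowledge, three things here are new: the exact rate when the relevant features must also be found, its proof within stable and well-conditioned Markov processes, and the impossibility result for all functions of the LSTD statistics.

## 6. Conclusion

We determined the statistical cost of feature selection in off-policy linear evaluation. With $m$ transitions, the best estimator tolerates about $m^2$ irrelevant features, and a simple thresholding algorithm does so. Regularized LSTD can fail with only $m$, whatever its penalty.

Our upper bounds assume independent transitions, and the efficient algorithm loses a power of $\kappa$ relative to the minimax rate. Theorem 4.2 is proved for bounded features, and we do not know whether it holds under (A1). Finally, coverage is measured here through the features, so the lower bounds leave room for better rates when density ratios are bounded.
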